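\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\usepackage[round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\bfseries\sffamily}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof.}}{$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Xt}{\widetilde{X}}
\let\bar\overline

\begin{document}
\begin{center}
\textsf{\textbf{\Large The Shape of the Residuals: When Binary Regression with\\[2pt]
Time-varying Treatments Avoids the Null Paradox}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nonlinear regression with residuals avoids the null paradox when past treatment
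changes only the location of the time-varying covariates. Can this assumption
be traded for a better choice of residual, or for more treatment terms? We
study this question for probit, logistic and complementary log-log regression.
Call the centered law of the covariate terms under a treatment sequence its
\emph{shape}. With a continuous dose, a regression with finitely many terms can
represent the absence of an effect, without constraining the covariate
coefficients, only if there is a single shape. In main-effects models the one
exception is that a single binary treatment may change the shape. For arbitrary
treatments and treatment terms, the regression must contain an indicator of
every shape. We prove this last statement for finite-valued covariates under
all three links, for bounded covariates under the complementary log-log link,
and for sub-Gaussian covariates under the probit link. With $T$ binary
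treatments acting on binary covariates, exactly $2^{T-1}$ treatment terms are
needed. The main tool is a linear independence theorem for the quantile
functions of convolutions.
\end{abstract}

\section{Introduction}

A model used to look for a treatment effect should be able to say that there is
none. With time-varying treatments this can fail. An unmeasured variable may
influence both the covariates and the outcome without confounding treatment;
\citet{bates} call it a \emph{phantom}. When treatment also affects the
covariates, the absence of an effect appears in the outcome regression as an
exact cancellation, which a parametric model may be unable to express. This is
the null paradox \citep{rw}.

\citet{bates} avoid the paradox in log-linear, probit and Cox regression by
replacing each covariate with its residual given the past. They assume a
location model: treatment moves the mean of a covariate and leaves the law of
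its residual alone. Linear regression needs no such assumption, and a binary
covariate that responds to treatment cannot satisfy it. We ask whether an
analyst with a binary outcome can do without it, by transforming the residuals
or by adding polynomials, splines and interactions in the treatments.

\subsection{Motivating examples}\label{sec:examples}

Consider a randomized dose $A_1=a\in[0,1]$, a covariate $X_2$, and a second
treatment $A_2$ assigned on the basis of $(A_1,X_2)$. Let the phantom $U$ and
the noise $\varepsilon$ be independent standard normal variables. For constants
$z$ and $\lambda$, put
\[
Y=1\{U>-z\},\qquad
X_2=a+\sigma_a\Big(\rho_aU+\sqrt{1-\rho_a^2}\,\varepsilon\Big),\qquad
\sigma_a^2=1+a,\qquad
\rho_a=\frac{\lambda\sigma_a}{\sqrt{1+\lambda^2\sigma_a^2}}.
\]
Neither treatment affects $Y$. The residual $\Xt_2=X_2-a$ is
$N(0,1+a)$ for every $z$ and $\lambda$, and
\begin{equation}\label{eq:example}
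P(Y=1\mid A_1=a,X_2,A_2)=\Phi\Big(z\sqrt{1+\lambda^2(1+a)}+\lambda\Xt_2\Big).
\end{equation}
The treatment term is not zero, and its form depends on the unknown $\lambda$.
The square roots for different values of $\lambda^2>0$ have different branch
points, so no finite list of treatment terms spans them all.

For a second example, take $T$ binary treatments, binary covariates and a
logistic outcome. There is now no formula like \eqref{eq:example}. A regression
with every interaction among the treatments can certainly express the null, but
one might hope that low-order interactions suffice. We show that none of the
interactions among $A_1,\dots,A_{T-1}$ can be omitted.

\subsection{Related work}

The g-formula and the null paradox go back to \citet{robins}. \citet{rw} prove
the paradox for a normal linear outcome model combined with a logistic model
for one binary covariate, and remark that adding a few interactions does not
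help. \citet{mcgrath} revisit that example, state that only saturated models
remove the problem, and exhibit a cancellation when treatment is binary; see
also \citet[Example R2]{evans}. These calculations concern particular pairs of
models with a linear outcome. We know of no earlier necessary and sufficient
condition for binary regression with a general covariate law.

Other work constructs models that are free of the paradox. It includes
regression with residuals for structural nested mean models
\citep{almirall,wodtke}, the nonlinear extension of \citet{bates}, the coherent
models of \citet{wang} and the frugal parameterization of \citet{evans}. The
last two give up the usual generalized linear model for the outcome. Our
results are converses to those of \citet{bates}, and they identify when such a
departure is necessary.

The implicit intercept that we study also appears in marginalized mixed models
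\citep{heagerty}. \citet{wanglouis} find mixing laws for which it has a closed
form, and \citet{gory} discuss it link by link. Our concern is with linear
relations among the intercepts that belong to different laws. We study these by
analytic continuation around singular points. This device is classical; see
\citet{pakovich} for its use on linear relations among branches of inverse
functions.

\subsection{Our contribution}

We give one criterion: the treatment terms must span the mean of the covariate
terms and the indicator of each of their shapes. Its sufficiency is elementary.
We prove its necessity for continuous treatments (Theorem~\ref{thm:finite}),
for main-effects models (Theorem~\ref{thm:main}), and, under conditions on the
covariates that depend on the link, for arbitrary treatments and treatment
terms (Theorem~\ref{thm:general}). The number of time points and the choice of
residual are unrestricted. For bounded regressors, we also show that maximum
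likelihood in an incompatible model reports a spurious effect under almost
every law in a natural null family.

Section~\ref{sec:setting} formulates the question and
Section~\ref{sec:results} states the results. The longer proofs are in the
appendix.

\section{What must the regression be able to express?}\label{sec:setting}

\subsection{Notation}

We observe $(X_1,A_1,\dots,X_T,A_T,Y)$ with $Y$ binary. Bars denote histories,
and $\A$ is the set of treatment sequences $a=(a_1,\dots,a_T)$. Fix the
conditional law of each $X_t$ given the past, and let $P_a$ be the law of
$\bar X$ obtained by multiplying these conditional laws with treatment set to
$a$. The outcome model is
\begin{equation}\label{eq:model}
P(Y=1\mid \bar X,\bar A)=F\big(v(\bar A)+\lambda^\top Z\big),
\qquad v\in V,\quad \lambda\in\R^q .
\end{equation}
Unless we say otherwise, $F(x)$ is $\Phi(x)$ (probit), $e^x/(1+e^x)$ (logit) or
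$1-\exp(-e^x)$ (cloglog). The \emph{treatment terms} span a space $V$ of
functions on $\A$ that contains the constants and has finite dimension $d+1$.
The \emph{covariate terms} $Z=r(\bar X,\bar A)$ are any fixed functions of the
history. Regression with residuals takes $Z=\Xt$, where
\[
\Xt_t=X_t-\E[X_t\mid\bar X_{t-1},\bar A_{t-1}].
\]
Raw covariates and standardized or deviance residuals are also allowed.

Write $Z_a$ for $r(\bar X,a)$ with $\bar X\sim P_a$. Throughout, we assume that
for each $a$ there is an $\epsilon>0$ with $\E e^{\epsilon\|Z_a\|}<\infty$. For
$Z=\Xt$ we have $\E Z_a=0$.

\subsection{The g-formula and the null}

Under consistency, positivity and no unmeasured confounding, the g-formula
\citep{robins} gives the risk under treatment $a$ as
\[
\psi(a)=\E F\big(v(a)+\lambda^\top Z_a\big).
\]
The null hypothesis is that $\psi$ is constant. It holds, in particular,
whenever treatment affects no subject's outcome. For $u\in(0,1)$, let
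$c_a(u,\lambda)$ be the unique solution $c$ of $\E F(c+\lambda^\top Z_a)=u$.
Then the law with
\begin{equation}\label{eq:nulllaw}
P(Y=1\mid \bar X,\bar A)=F\big(c_{\bar A}(u,\lambda)+\lambda^\top Z\big)
\end{equation}
satisfies the null with risk $u$. The null laws inside model \eqref{eq:model}
are exactly the laws \eqref{eq:nulllaw} with $(u,\lambda)$ in
\[
\N=\{(u,\lambda): \text{the function } a\mapsto c_a(u,\lambda)\text{ belongs to }V\}.
\]
This set always contains the points $(u,0)$, at which the covariates do not
predict the outcome. We call the model \emph{null-compatible} if $\N$ contains
a neighborhood of $(u_0,0)$ for some $u_0$. This asks only that the model
accommodate sufficiently weak phantoms over some small range of risks. If some
covariate terms are meant to vanish under the null, as effect modifiers are,
the definition and all the results can be applied to the remaining ones.

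\subsection{Proposed criterion: saturate the shapes}

The \emph{shape} of $a$ is the law of $Z_a-\E Z_a$. A \emph{shape class} is the
set of all sequences with a given shape. Our criterion is
\begin{equation}\label{eq:S}
V\text{ contains each coordinate of }a\mapsto\E Z_a
\text{ and the indicator of each shape class.}\tag{S}
\end{equation}
Under the location model, with $Z=\Xt$, there is one shape and \eqref{eq:S}
holds for every $V$.

\section{When binary regression avoids the null paradox}\label{sec:results}

\subsection{Warm-up: the criterion is sufficient}

\begin{proposition}[Sufficiency]\label{prop:suff}
If \eqref{eq:S} holds, then $\N=(0,1)\times\R^q$.
\end{proposition}

\begin{proof}
The quantity $c_a(u,\lambda)+\lambda^\top\E Z_a$ depends on $a$ only through
its shape. The indicators of the shape classes are linearly independent
elements of $V$, so they are finite in number and span all functions of the
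shape.
\end{proof}

In each equivalence below, therefore, a model that accommodates weak phantoms
accommodates phantoms of any strength.

\subsection{Continuous treatments}

One might expect smooth treatment terms to absorb a smoothly varying shape.
They never do.

\begin{theorem}[Finitely many shapes]\label{thm:finite}
If model \eqref{eq:model} is null-compatible, then the coordinates of $\E Z_a$
belong to $V$ and there are at most $3^d$ shapes. In particular, suppose that
$\A$ is connected and the shape is weakly continuous in $a$. Then the model is
null-compatible if and only if the coordinates of $\E Z_a$ belong to $V$ and
there is a single shape.
\end{theorem}

For $Z=\Xt$, a single shape means that the covariates can be generated as
$X_t=g_t(\bar X_{t-1},\bar a_{t-1})+\epsilon_t$, where $g_t$ is the conditional
mean and the joint law of $(\epsilon_1,\dots,\epsilon_T)$ is free of $a$. This
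is the location model of \citet{bates}, except that the errors may be serially
dependent. So with a continuous dose their assumption is necessary, up to this
relaxation, however many treatment terms are used.

\subsection{Main-effects models}

We next allow discrete treatments and take the treatment terms
$\alpha+\beta^\top a$ used by \citet{bates}.

\begin{theorem}[Main effects]\label{thm:main}
Let $\A=\A_1\times\dots\times\A_T\subset\R^T$ and let $V$ be the affine
functions. The model is null-compatible if and only if $\E Z_a$ is affine in
$a$ and either
\begin{enumerate}
\item[(i)] there is a single shape, or
\item[(ii)] the shape is a function of one coordinate $a_t$, and $|\A_t|=2$.
\end{enumerate}
\end{theorem}

Thus the cancellation available to one binary treatment cannot be used twice,
even though each treatment has its own coefficient.

\subsection{Arbitrary treatment terms}

For general $\A$ and $V$ we use a result that may be of separate interest. Call
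a random vector $\xi$ \emph{admissible} if it is sub-Gaussian in the probit
case (that is, $\E e^{\epsilon\|\xi\|^2}<\infty$ for some $\epsilon>0$),
bounded in the cloglog case, and finite-valued in the logit case.

\begin{theorem}[Independence of quantile functions]\label{thm:indep}
Let $\xi_1,\dots,\xi_m$ be admissible real random variables with mean zero and
distinct laws. Let $W$ be independent of them, with distribution function $F$,
and let $C_i(z,s)$ be the quantile of $W+s\xi_i$ at level $F(z)$. Then
$C_1,\dots,C_m$ are linearly independent, and so are their Taylor series in $s$
at $s=0$.
\end{theorem}

\begin{theorem}[The general criterion]\label{thm:general}
Let $\A$ and $V$ be arbitrary, and suppose that every $Z_a$ is admissible. Then
model \eqref{eq:model} is null-compatible if and only if \eqref{eq:S} holds.
\end{theorem}

For regression with admissible residuals, the least possible dimension of $V$
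is therefore the number of shapes. This settles the second example of
Section~\ref{sec:examples}.

\begin{corollary}[Binary covariates]\label{cor:binary}
The following hold for each of the three links.
\begin{enumerate}
\item[(a)] Suppose the only covariate is a binary $X_2$, and
$p(a)=P_a(X_2=1)$ takes infinitely many values. Then no choice of $V$, and of
$r$ with $r(0,a)\ne r(1,a)$ for all $a$, is null-compatible.
\item[(b)] Suppose $\A=\{0,1\}^T$, each $X_t$ is binary with conditional
probabilities in $(0,1)$, and $Z=\Xt$. Suppose that for every $t\ge2$ and every
$\bar a_{t-2}$, changing $a_{t-1}$ changes the conditional law of $X_t$ for
some covariate history. Then the model is null-compatible if and only if $V$
contains the $2^{T-1}$-dimensional space of all functions of
$(a_1,\dots,a_{T-1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the shape determines the pair $\{p(a),1-p(a)\}$, so there are
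infinitely many shapes and Theorem~\ref{thm:finite} applies. In (b),
$X_t=1\{\Xt_t>0\}$, so the shape determines $P_a$. If two sequences first
differ at time $t-1<T$, then they give different conditional laws for $X_t$.
The shape does not involve $a_T$. Hence the shape classes correspond to the
values of $(a_1,\dots,a_{T-1})$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{What the fitted model reports}

Incompatibility produces a spurious effect even when the analyst knows the
covariate law exactly.

\begin{proposition}[Spurious effects]\label{prop:mle}
Suppose that $r$ and the functions in $V$ are bounded, that $\E Z_a=0$ for all
$a$, and that the regressors (a basis of $V$ together with $Z$) have a
nonsingular second moment matrix. If the model is not null-compatible, then
$\N$ has Lebesgue measure zero. Moreover, for almost every $(u,\lambda)$, if
\eqref{eq:model} is fitted by maximum likelihood to independent draws from the
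null law \eqref{eq:nulllaw}, then the fitted g-formula converges to a
nonconstant function of $a$.
\end{proposition}

An exceptional set is unavoidable, even with $\lambda\ne0$. If every $Z_a$ is
symmetric about zero, then $c_a(1/2,\lambda)=0$ for the probit and logit links.

\subsection{The Cox model and other links}

For survival outcomes the answer is simpler, and saturation does not help.

\begin{proposition}[Cox regression]
Suppose $P(Y>t\mid\bar X,\bar A)=\exp\{-H_0(t)e^{v(\bar A)+\lambda^\top Z}\}$,
where $H_0$ is continuous and nonconstant, and $\E Z_a=0$ for all $a$. The
g-formula survival curves agree for all $a$ if and only if $v$ is constant and
the law of $\lambda^\top Z_a$ is free of $a$.
\end{proposition}

\begin{proof}
The curve for $a$ is the Laplace transform of $e^{v(a)+\lambda^\top Z_a}$ at
$H_0(t)$. A Laplace transform is determined by its values on an interval, so
the curves agree exactly when the law of $v(a)+\lambda^\top Z_a$ is free of
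$a$. The mean of this law is $v(a)$.
\end{proof}

\paragraph{Is nonlinearity alone responsible?}
No: Theorem~\ref{thm:finite} fails for two other standard nonlinear links. Let
$a\in[1,2]$. If $F(x)=e^x$ and $Z_a$ is the residual of a Poisson variable with
mean $a$, then $c_a=\log u-a(e^\lambda-1-\lambda)$. If $F(x)=1/x$ and $Z_a$ has
the centered semicircle law of variance $a$, then
\[
\E F(c+\lambda Z_a)=\frac{c-\sqrt{c^2-4\lambda^2a}}{2\lambda^2a},
\qquad\text{so}\qquad c_a=\frac1u+\lambda^2ua
\quad\text{when }\lambda^2u^2a<1 .
\]
The second formula is the $R$-transform of the semicircle law
\citep{voiculescu}. In both cases one linear treatment term absorbs a continuum
of shapes.

\section{Discussion}

Residualizing removes the effect of treatment on the means of the covariates.
In binary regression, any remaining effect on their distribution costs one
treatment term per shape. An analyst should therefore compare the whole
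residual distribution across treatment histories. If it varies, our results
favor letting the intercept depend nonlinearly on the covariate coefficients,
as in \eqref{eq:nulllaw} and in marginalized models, over adding regressors.

Two limitations remain. First, we have not proved that \eqref{eq:S} is
necessary outside the settings of Theorems~\ref{thm:finite}, \ref{thm:main}
and~\ref{thm:general}. An example is logistic regression with continuous
covariates and interactions among discrete treatments, where we have only the
bound of $3^d$ shapes. Second, the results concern exact compatibility. They do
not bound the size of the spurious effect, which a flexible model may make
small.

\appendix

\section{Expansions of the null intercept}

\subsection{Reduction to one covariate term}

Let $\xi$ be a real random variable with mean zero whose moment generating
function $M=e^K$ is finite near $0$. Define $C(z,s)$ by
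\begin{equation}\label{eq:C}
\E F\big(C(z,s)-s\xi\big)=F(z).
\end{equation}
This is the quantile in Theorem~\ref{thm:indep}. Since $F'>0$ and all
derivatives of $F$ are bounded, $C$ is smooth. It is real analytic on $\R^2$ if
$\xi$ is bounded. Let $Q=\sum_{n\ge0}Q_n(z)s^n$ be its Taylor series at $s=0$.
We treat $Q$ as a formal series, and expectations of formal series are taken
coefficient by coefficient. With $\rho_k=F^{(k)}/F'$, equation \eqref{eq:C}
gives
\[
\sum_{k\ge1}\frac{\rho_k(z)}{k!}\,\E(Q-z-s\xi)^k=0 .
\]
This determines the $Q_n$ recursively, with $Q_0=z$ and $Q_1=0$. For $n\ge2$,
$Q_n$ is a universal polynomial in the cumulants of $\xi$ and in
$\rho_2,\rho_3,\dots$, and so is analytic in $z$. It has two homogeneity
properties.
\begin{enumerate}
\item[(H1)] It has weight $n$ when the $k$th cumulant has weight $k$, because
the equation involves $s$ and $\xi$ only through $s\xi$.
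\item[(H2)] It has weight $n-1$ when $\rho_k$ has weight $k-1$, because the
equation is preserved by $(Q-z,s,\rho_k)\mapsto(t(Q-z),ts,t^{1-k}\rho_k)$.
\end{enumerate}

A \emph{contrast} is a finitely supported function $w$ on $\A$ with
$\sum_aw_av(a)=0$ for all $v\in V$. Since $V$ has finite dimension, a function
belongs to $V$ if and only if every contrast annihilates it. For $e\in\R^q$,
let $Q^a$ be the series of $\xi_a=e^\top(Z_a-\E Z_a)$.

\begin{lemma}\label{lem:reduce}
If the model is null-compatible, then every contrast satisfies
$\sum_aw_a\E Z_a=0$ and, for every $e$, $\sum_aw_aQ^a=0$. Also, given finitely
many distinct shapes, there is an $e$ for which the corresponding $\xi_a$ have
distinct laws.
\end{lemma}

\begin{proof}
The function $c_a(F(z),-se)$ has Taylor series $Q^a+s\,e^\top\E Z_a$. A contrast
annihilates this function for $z$ in an interval and $s$ near $0$. Compare
coefficients of $s$, using $Q_1^a=0$ and analyticity in $z$.

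For the second claim, shapes are determined by their moments. For two distinct
shapes, the polynomials $e\mapsto\E\xi_a^n$ therefore differ for some $n$.
Choose $e$ outside the zero sets of these finitely many differences.
\end{proof}

\subsection{The lower tail: logit and cloglog}

For $x<0$ we have $F(x)=\sum_{j\ge1}f_je^{jx}$, with $f_1=1$ and
$f_2=-\gamma$. Here $\gamma=1$ for logit and $\gamma=1/2$ for cloglog. Put
$y=e^z$. Each $\rho_k$, and hence each $Q_n$ with $n\ge2$, is a power series in
$y$. Equation \eqref{eq:C} becomes
\[
\sum_{j\ge1}f_jy^je^{j(Q-z)}M(-js)=\sum_{j\ge1}f_jy^j .
\]
The coefficients of $y$ and $y^2$ give
\begin{equation}\label{eq:lower}
Q=z-K(-s)+\gamma y\big(e^{K(-2s)-2K(-s)}-1\big)+O(y^2).
\end{equation}

\subsection{The upper tail: probit and cloglog}

Introduce the variables
\[
(\theta,h,\zeta)=(sz,\;s^2,\;sQ)\quad\text{(probit)},\qquad
(\theta,h,\zeta)=(se^z,\;s,\;se^Q)\quad\text{(cloglog)}.
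\]
For probit, $\rho_k$ is a polynomial in $z$ with the degree and parity of
$k-1$. For cloglog it is a polynomial in $e^z$ of degree $k-1$. By (H2), the
terms of $s(Q-z)$ in the first case, and of $Q-z$ in the second, regroup
uniquely into an element of $h\,\R[[\theta,h]]$. In both cases we may write
$\zeta=\theta+\sum_{j\ge1}h^j\zeta_j(\theta)$.

For probit, differentiating \eqref{eq:C} in $z$ gives
$Q_z\,e^{-Q^2/2}\,\E e^{sQ\xi-s^2\xi^2/2}=e^{-z^2/2}$. For cloglog,
\eqref{eq:C} says that $\E\exp\{e^Q(1-e^{-s\xi})\}=\exp(e^Q-e^z)$. Taking
logarithms, we obtain
\begin{align}
\tfrac12(\zeta^2-\theta^2)&=h\{L(\zeta,h)+\log\partial_\theta\zeta\},
& L(\theta,h)&=\log\E e^{\theta\xi-h\xi^2/2}
&&\text{(probit)},\label{eq:P}\\
\zeta-\theta&=hL(\zeta,h),
& L(\theta,h)&=\log\E e^{\theta(1-e^{-h\xi})/h}
&&\text{(cloglog)}.\label{eq:CL}
\end{align}
In both cases $L=K(\theta)+\sum_{j\ge1}h^jL_j(\theta)$. Each $L_j$ is a
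polynomial in $\theta$ and the ratios $M^{(k)}/M$, and hence in
$\theta,K',K'',\dots$. Comparing powers of $h$ determines the $\zeta_j$
recursively, and shows that
\begin{equation}\label{eq:univ}
\text{each $\zeta_j$ is a universal polynomial in }
\theta,\ \theta^{-1},\ K,\ K',\ K'',\dots .
\end{equation}
For probit, $L_1=-\frac12(K''+K'^2)$ and the first two steps are
\begin{equation}\label{eq:two}
\theta\zeta_1=K,\qquad
\theta\zeta_2=-\tfrac12\big(K'-K/\theta\big)^2-\tfrac12K''+(K/\theta)' .
\end{equation}

\begin{lemma}\label{lem:GH}
For logit and cloglog put $G(s)=K(-2s)-2K(-s)$ and $H=e^G$. For probit put
$G(s)=K'(s)-K(s)/s$ and $H=G^2$. Then $G$ is analytic near $0$, vanishes at
$0$, and determines the law of $\xi$. If finitely many laws satisfy
$\sum_iw_iQ^i=0$, then $\sum_iw_i=0$, $\sum_iw_iG_i=0$ and $\sum_iw_iH_i=0$.
\end{lemma}

\begin{proof}
The Taylor coefficients of $G$ are nonzero multiples of the cumulants of orders
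$n\ge2$, and these determine the law. The coefficient of $s^0$ in the relation
gives $\sum_iw_i=0$. By \eqref{eq:lower} or \eqref{eq:two}, we get first
$\sum_iw_iK_i=0$ and then $\sum_iw_iH_i=0$. Finally, $G$ is linear in $K$.
\end{proof}

\section{Proofs}

\begin{proof} (Theorem~\ref{thm:finite}) \quad
We use two standard facts. A bounded algebraic subset of $\CC^d$ is finite. A
finite subset of $\CC^d$ that is the common zero set of polynomials of degree at
most $3$ has at most $3^d$ points, by B\'ezout's inequality \citep{heintz}.

Lemma~\ref{lem:reduce} gives the claim about the means. By the same lemma, it
suffices to fix $e$ and show that the $\xi_a$ have at most $3^d$ laws.

We work in the ring $\CC[z][[s]]$, with any vector space norm. The ring has no
zero divisors. By compactness of unit spheres, if $f_1,\dots,f_k$ range over
fixed finite-dimensional subspaces, then
\begin{equation}\label{eq:norm}
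\|f_1\|\cdots\|f_k\|\lesssim\|f_1\cdots f_k\| .
\end{equation}
Any $d+2$ points of $\A$ support a nonzero contrast, and its weights sum to
zero. By Lemmas~\ref{lem:reduce} and~\ref{lem:GH}, the complex affine hull of
the $Q^a$ has dimension at most $d$, and so does that of the pairs $(G_a,H_a)$.

\emph{Logit and cloglog.} Let $\Lambda$ be the complex affine hull of the
$(G_a,H_a)$. Its elements satisfy $G(0)=0$ and $H(0)=1$. The set
\[
B=\{(G,H)\in\Lambda:H'=G'H\}
\]
contains every $(G_a,H_a)$ and is defined by equations of degree at most $2$.
On $B$, inequality \eqref{eq:norm} gives
$\|G'\|\,\|H\|\lesssim\|H'\|\lesssim\|H\|$. Since $H\neq0$, it follows that
$G'$, and hence $G$, is bounded on $B$. On $B$ we also have $H=e^G$, so each
coefficient of $H$ is bounded. Finitely many coefficients determine a point of
$\Lambda$, so $B$ is bounded. Therefore $|B|\le3^d$.

\emph{Probit.} The function $\Psi(x,s)=\E\Phi(x-s\xi)$ satisfies
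$\Psi_{xx}=-x\Psi_x-s\Psi_s$. Differentiating $\Psi(C,s)=\Phi(z)$ gives
\[
\Psi_s=-\Psi_xC_s,\qquad
\frac{\Psi_{xx}}{\Psi_x}\,C_z+\frac{C_{zz}}{C_z}=-z .
\]
Eliminating $\Psi$ and passing to Taylor series, we get
\begin{equation}\label{eq:pde}
(Q-sQ_s)\,Q_z^2=zQ_z+Q_{zz}.
\end{equation}
Let $\Lambda$ be the complex affine hull of the $Q^a$, and let $B$ be the set of
solutions of \eqref{eq:pde} in $\Lambda$. It contains every $Q^a$ and is
defined by equations of degree at most $3$. Every element of $\Lambda$ is
$z+O(s^2)$. Hence $1-s\partial_s$ is injective on the linear span of $\Lambda$,
and $\|Q_z\|$ is bounded away from zero on $\Lambda$. On $B$,
\[
\|Q\|\,\|Q_z\|^2\lesssim\|(Q-sQ_s)Q_z^2\|=\|zQ_z+Q_{zz}\|\lesssim\|Q_z\| .
\]
So $B$ is bounded, and $|B|\le3^d$.

In both cases distinct laws give distinct points of $B$, by
Lemma~\ref{lem:GH}. This proves the bound. If $\A$ is connected and the shape
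is continuous, the shapes form a finite connected set in the weak topology, so
there is only one. Proposition~\ref{prop:suff} gives the converse.
\end{proof}

\begin{proof} (Theorem~\ref{thm:main}) \quad
The stated conditions imply \eqref{eq:S}, so they are sufficient. Conversely,
suppose the model is null-compatible. By Theorem~\ref{thm:finite}, $\E Z_a$ is
affine and there are finitely many shapes. Choose $e$ to separate them, so that
$G_a$ determines the shape of $a$. By Lemmas~\ref{lem:reduce}
and~\ref{lem:GH}, both $G_a$ and $H_a$ are affine in $a$. Fix $a^0$ and write
\[
G_a=G_{a^0}+\sum_t(a_t-a^0_t)\Gamma_t,
\]
where each $\Gamma_t$ is analytic near $0$, and $\Gamma_t=0$ if $|\A_t|=1$.

Suppose $\Gamma_t\not\equiv0$. At a small real $s$ with $\Gamma_t(s)\ne0$, the
value $H_a(s)$ is a strictly convex function of $a_t$. It can agree with an
affine function at no more than two points, so $|\A_t|=2$.

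Suppose that also $\Gamma_{t'}\not\equiv0$ for some $t'\ne t$. Let $\Delta$ and
$\Delta'$ be the changes in $G_{a^0}$ from switching coordinate $t$ and
coordinate $t'$. The mixed second difference of $H_a$ in these coordinates is
$2\Delta\Delta'$ for probit, and
$e^{G_{a^0}}(e^\Delta-1)(e^{\Delta'}-1)$ otherwise. This is a product of
nonzero analytic functions, yet it must vanish because $H_a$ is affine. So at
most one $\Gamma_t$ is nonzero.
\end{proof}

\begin{proof} (Theorem~\ref{thm:indep}, probit and cloglog) \quad
It suffices to treat the Taylor series. Suppose that $\sum_{i=1}^mw_iQ^i=0$.
After discarding terms, we may assume that every $w_i$ is nonzero. Each $M_i$
is entire, of order at most $2$ for probit and at most $1$ for cloglog.

Put $g(x)=x$ for probit and $g(x)=\log x$ for cloglog. Take a disc about $0$ on
which every $K_i$ is holomorphic, and inside it a disc $\Omega$ lying in the
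right half-plane. Let $\mathcal O$ be the holomorphic functions on $\Omega$.
Since $\sum_iw_i=0$, the relation becomes
\begin{equation}\label{eq:rel}
\sum_iw_i\,g(\zeta^i)=0\qquad\text{in }\mathcal O[[h]].
\end{equation}

\emph{Step 1: the effect of adding a constant to $K$.} For $\tau\in\CC$, let
$\zeta^{[\tau]}$ be the series obtained by replacing $K$ with $K+\tau$ in
\eqref{eq:univ}. The $L_j$ do not change. So $\zeta^{[\tau]}$ is the unique
solution in $\theta+h\mathcal O[[h]]$ of \eqref{eq:P} or \eqref{eq:CL} with
$L+\tau$ in place of $L$. Define the derivation $D=hR\,\partial_\theta$, where
$R=1$ for cloglog, and for probit
\[
R=\sum_{j\ge0}(-h)^j(2j-1)!!\,\theta^{-2j-1},
\qquad\text{so that}\qquad \theta R=1+h\,\partial_\theta R .
\]
We claim that
\begin{equation}\label{eq:flow}
g(\zeta^{[\tau]})=e^{\tau D}g(\zeta).
\end{equation}
The exponential is defined because $D$ raises the order in $h$. It acts as
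substitution of $\chi=e^{\tau D}\theta$ for $\theta$, and
$\partial_\tau\chi=hR(\chi,h)$. For cloglog, $\chi-\theta=h\tau$. For probit,
\[
\tfrac12(\chi^2-\theta^2)=h\{\tau+\log\partial_\theta\chi\}.
\]
Indeed, both sides vanish at $\tau=0$, and their $\tau$-derivatives
$h\chi R(\chi,h)$ and $h\{1+h(\partial_\theta R)(\chi,h)\}$ agree. Now
substitute $\chi$ for $\theta$ in \eqref{eq:P} or \eqref{eq:CL}, and add the
identity for $\chi$. By the chain rule, $\zeta\circ\chi$ solves the equation
with $L+\tau$. Hence $\zeta^{[\tau]}=\zeta\circ\chi$, which is
\eqref{eq:flow}.

\emph{Step 2: continuation around the zeros of the $M_i$.} Take a closed path
that starts in $\Omega$ and avoids $0$ and the zeros of all the $M_i$. The
derivatives of $K_i$ are meromorphic on $\CC$, so they return to their initial
values. The function $K_i$ itself increases by $\tau_i=\oint M_i'/M_i$.

Let $S$ be the set of $i$ for which $M_i$ and $M_1$ have the same zeros with
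the same multiplicities. For each $i\notin S$, select a point at which the
multiplicities differ. The winding numbers about these finitely many points can
be prescribed freely, with winding number zero about all other zeros. By
avoiding finitely many hyperplanes, we can choose them so that $\tau_i=\tau_1$
exactly when $i\in S$.

For $j\ge1$, the coefficient of $h^j$ in $g(\zeta^i)$ is a polynomial in
$\theta^{\pm1},K_i,K_i',\dots$. Continue these coefficients in \eqref{eq:rel}
around the path $\ell$ times. By \eqref{eq:flow},
\[
\sum_iw_i\,e^{\ell\tau_iD}g(\zeta^i)=0\qquad\text{for every integer }\ell,
\]
where the coefficient of $h^0$ vanishes because $\sum_iw_i=0$. Each coefficient
of this series is a polynomial in $\ell$. Therefore
$D^n\sum_iw_i\tau_i^n\,g(\zeta^i)=0$ for all $n\ge0$. It follows that
$D^m\sum_iw_iP(\tau_i)g(\zeta^i)=0$ for every polynomial $P$ of degree at most
$m$. Choose $P$ to be $1$ at $\tau_1$ and $0$ at the other values of the
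$\tau_i$. Then
\begin{equation}\label{eq:split}
D^m\sum_{i\in S}w_i\,g(\zeta^i)=0 .
\end{equation}

\emph{Step 3: laws with the same zeros.} For $i\in S$, Hadamard's factorization
theorem shows that $K_i-K_1$ is a polynomial, of degree at most $1$ for cloglog
and at most $2$ for probit. This polynomial and its derivative vanish at $0$.

For cloglog, this forces $S=\{1\}$. The coefficient of $h^m$ in
\eqref{eq:split} is then $w_1\partial_\theta^m\log\theta\ne0$, a contradiction.

For probit, $K_i=K_1+\sigma_i\theta^2/2$ for $i\in S$, with distinct real
numbers $\sigma_i$. By the Vandermonde determinant, there is a least $n\ge0$
with $\mu=\sum_{i\in S}w_i\sigma_i^n\ne0$. By (H1), $Q^i_{2n}$ is a polynomial
in $\sigma_i$ of degree at most $n$, with coefficients that do not depend on
$i$. Its coefficient of $\sigma_i^n$ is the value of $Q_{2n}$ for the standard
normal law. That law has $C=z\sqrt{1+s^2}$, so
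\[
\sum_{i\in S}w_iQ^i_{2n}=\mu\tbinom{1/2}{n}z .
\]
The coefficients in \eqref{eq:split} are meromorphic near $\theta=0$, so we may
replace them by their Laurent series. Give $\theta$ weight $1$ and $h$ weight
$2$. Then $D$ preserves weight, and the part of $\sum_{i\in S}w_i\zeta^i$ of
weight $2n+1$ is $\mu\binom{1/2}{n}h^n\theta$. Hence $D^m\theta=0$. But the
coefficient of $h^m$ in $D^m\theta$ is
\[
(\theta^{-1}\partial_\theta)^m\theta=\theta^{1-2m}\prod_{l=0}^{m-1}(1-2l)\ne0,
\]
a contradiction.
\end{proof}

\begin{proof} (Theorem~\ref{thm:indep}, logit) \quad
Suppose again that $\sum_{i=1}^mw_iQ^i=0$ with every $w_i\ne0$. Then $m\ge2$,
and analyticity gives $\sum_iw_iC_i(z,s)=0$ on $\R^2$.

\emph{Step 1: critical values.} Let $\xi$ have atoms $x_1<\dots<x_n$ with
masses $p_1,\dots,p_n$, and let $s>0$. Then $y=e^{C(z,s)}$ solves
$\mathcal U(y)=F(z)$, where
\[
\mathcal U(y)=\sum_{j=1}^np_j\frac{y}{y+e^{sx_j}}
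\]
is a rational function of degree $n$. For $j<n$, put $P_j=p_1+\dots+p_j$ and
$\delta_j=e^{-s(x_{j+1}-x_j)/2}$. As $s\to\infty$,
\[
\frac{\mathcal U\big(\omega\,e^{s(x_j+x_{j+1})/2}\big)-P_j}{\delta_j}
\longrightarrow p_{j+1}\omega-\frac{p_j}{\omega},
\]
locally uniformly in $\omega\in\CC\setminus\{0\}$. The limit has two critical
points. By Hurwitz's theorem, $\mathcal U$ has the critical values
\[
P_j+\delta_j\big(\pm2\sqrt{-1}\,\sqrt{p_jp_{j+1}}+o(1)\big),
\qquad j=1,\dots,n-1 .
\]
For large $s$ these $2n-2$ numbers are distinct and not real. A rational map of
degree $n$ has $2n-2$ critical points on the sphere, counted with multiplicity.
So there are no other critical values, and exactly one simple critical point
lies above each. The display also determines all the masses and gaps, and hence
the centered law. We can therefore fix $s$ so large that these properties hold
for $\mathcal U_1,\dots,\mathcal U_m$ and their sets of critical values
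$B_1,\dots,B_m$ are distinct. Relabel so that $B_1$ is maximal under inclusion.

\emph{Step 2: removing the laws one at a time.} A \emph{branch} for law $i$ is
a germ at $u=1/2$ of an inverse of $\mathcal U_i$. Loops in
$\CC\setminus(\{0,1\}\cup B_1\cup\dots\cup B_m)$ permute the branches for each
law, and the branches stay finite and nonzero along them. The action is
transitive, because the sphere with finitely many points removed is connected.
Differentiating the relation in $u=F(z)$ gives
\[
\phi_1+\dots+\phi_m=0,\qquad \phi_i=w_i\,y_i'/y_i,
\]
where $y_i$ is a branch for law $i$.

For $j=2,\dots,m$ in turn, choose a point of $B_1\setminus B_j$. A simple loop
about it acts as a transposition on the branches for law $1$, and fixes all
branches for law $j$. The same is true of each conjugate loop. By transitivity,
some conjugate moves any prescribed branch for law $1$. Continue the current
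relation along such a loop, and subtract the current relation. This removes the
$j$th term. Every other term remains a linear combination of logarithmic
derivatives of branches for its own law, and terms already removed stay zero.

At the first stage, choose the loop to move $y_1$. The first term becomes
$w(y'/y-y_*'/y_*)$ with $w\ne0$ and distinct branches $y,y_*$. At each later
stage, choose the loop to move $y$. If it exchanges $y$ and $y_*$, the term is
multiplied by $-2$. If it exchanges $y$ with a third branch $y_{**}$, the term
becomes $w(y_{**}'/y_{**}-y'/y)$. In both cases its form is preserved.

After the last stage, two distinct branches for law $1$ satisfy
$y'/y=y_*'/y_*$. Thus $y_*=\kappa y$ for a constant $\kappa\notin\{0,1\}$, and
$\mathcal U_1(\kappa y)=\mathcal U_1(y)$ identically. The poles of
$\mathcal U_1$ form a finite nonempty set of negative numbers. Such a set is
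invariant under multiplication by $\kappa$ only if $\kappa=1$, a contradiction.
\end{proof}

\begin{proof} (Theorem~\ref{thm:general}) \quad
Sufficiency is Proposition~\ref{prop:suff}. Suppose the model is
null-compatible. By Theorem~\ref{thm:finite}, the coordinates of $\E Z_a$ lie
in $V$ and there are finitely many shape classes $S_1,\dots,S_m$. Choose $e$ to
separate them, and let $Q^i$ be the series for class $S_i$. The projected
variables are admissible. For every contrast $w$, Lemma~\ref{lem:reduce} gives
\[
\sum_{i=1}^m\Big(\sum_{a\in S_i}w_a\Big)Q^i=0 .
\]
By Theorem~\ref{thm:indep}, each inner sum is zero. So every contrast
annihilates the indicator of $S_i$, which therefore lies in $V$.
\end{proof}

\begin{proof} (Proposition~\ref{prop:mle}) \quad
We have $|c_a-F^{-1}(u)|\le\|\lambda\|\sup\|r\|$. On any bounded real interval
$F'$ is bounded away from zero, and $F$ is holomorphic nearby. By the implicit
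function theorem, each real point $(u,\lambda)$ has a complex neighborhood, the
same for all $a$, on which the $c_a$ are holomorphic and uniformly bounded.
Since the model is not null-compatible, there is a contrast $w$ for which the
analytic function $f=\sum_aw_ac_a$ is not identically zero. It vanishes on
$\N$, so $\N$ has measure zero.

Under \eqref{eq:nulllaw}, the success probabilities are bounded away from $0$
and $1$. The population log likelihood of \eqref{eq:model} therefore tends to
$-\infty$ at infinity, and it has a negative definite Hessian for each of the
three links. Its unique maximizer $(v^*,\lambda^*)$ is the limit of the maximum
likelihood estimator, by concavity. It is analytic in $(u,\lambda)$, by the
implicit function theorem. Let $\psi^*$ be the g-formula at $(v^*,\lambda^*)$.
Fix $a^0$ and put
\[
J(u,\lambda)=\big(\psi^*(a^0),\lambda^*\big).
\]
Since $\E Z_a=0$, we have $c_a=F^{-1}(u)+O(\|\lambda\|^2)$ uniformly in $a$. The
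population score at $(F^{-1}(u),\lambda)$ is thus $O(\|\lambda\|^2)$, and it
follows that $J(u,\lambda)=(u,\lambda)+O(\|\lambda\|^2)$. So $J$ is a local
diffeomorphism at $(u,0)$, and the analytic function $f\circ J$ is not
identically zero. If $\psi^*$ is constant, then $J(u,\lambda)\in\N$ and
$f(J(u,\lambda))=0$. This happens only on a set of measure zero.
\end{proof}

\end{document}
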